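# An iterated logarithm law for non-anticipative càdlàg selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a closed convex-valued mapping from $[0,T]$ to $\mathbb R^d$ has a càdlàg selection with $O(\epsilon^{-p})$ oscillations of size $\epsilon$. For $d\ge2$ and $p>0$, we show that a non-anticipative rule can always produce a càdlàg selection with $O(\epsilon^{-p}\log\log(1/\epsilon))$ oscillations, and that no rule guarantees a smaller order. The lower bound holds for càdlàg segment-valued mappings in the plane that satisfy all hypotheses of the selection theorem of Perkkiö and Treviño-Aguilar. For general oscillation bounds of polynomial type, a series test decides whether a rule exists. Rules are not required to be measurable. For $p>1$ and mappings that are outer semicontinuous from the right, we obtain the same sharp rate for adapted processes.

## 1 Introduction

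Michael's theorem [10] provides continuous selections of inner semicontinuous mappings with nonempty closed convex values. Perkkiö and Treviño-Aguilar [13] give a version for càdlàg selections of a mapping $\Gamma:[0,T]\rightrightarrows\mathbb R^d$. Under inner semicontinuity from the right and two conditions on left limits, they obtain a Castaing representation
$$\Gamma_t=\operatorname{cl}\{y_\nu(t)\mid\nu\in\mathbb N\}\tag{1}$$
with càdlàg functions $y_\nu$.

Their motivation is stochastic control, which calls for two improvements. A selection should be chosen without knowledge of the future, and its regularity should be quantified. A right-continuous function is càdlàg exactly when it has finitely many $\epsilon$-oscillations for every $\epsilon>0$, so the number of oscillations is the natural quantity to estimate. This number also appears in Helly-type theorems [16] and in jump inequalities for martingales [11]. For Brownian paths it has order $\epsilon^{-2}$.

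We determine how far the two improvements can be combined. If $d\ge2$ and some selection has $O(\epsilon^{-p})$ oscillations, the best order that can be guaranteed without anticipation is
$$\epsilon^{-p}\log\log(1/\epsilon).$$
The extra factor remains necessary when $\Gamma$ is itself càdlàg and every function in (1) has $O(\epsilon^{-p})$ oscillations. For càdlàg mappings into the real line it disappears.

Selections that inherit bounded variation from the mapping are constructed in [4], and non-anticipative selections of abstract multifunctions are studied in [15]. In [12], adapted càdlàg selections are obtained by optional projection, without oscillation estimates. The closest quantitative results concern convex body chasing, introduced by Friedman and Linial [8], where paths are measured by total variation. Bubeck, Lee, Li and Sellke [5] proved that non-anticipation then costs only a factor depending on $d$. This factor is $O(d)$ by [1, 14], and a linear lower bound is given in [7]. For oscillation counts, in contrast, the loss is unbounded already in the plane. We know of no earlier bounds for this problem.

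Several ideas in the proofs are borrowed. The phases of Section 4, and the use of convex combinations of cheap paths to enter a subspace, come from [5]. Alternating a graph with a coordinate hyperplane is the usual way to encode a cost by a constraint; see [5, Section 1.1]. The halving argument in Section 3 and the exponential potential in Section 5 are modelled on online load balancing [3, 2]. Here the scales $\epsilon=2^{-k}$ take the role of the machines.

Section 2 states the main theorem, and Section 3 constructs the example behind the lower bound. Section 4 proves a chasing estimate for costs that increase with time, from which Section 5 derives the upper bound. Section 6 contains examples and the one-dimensional case. Section 7 treats adapted processes. No result of [13] is used in the proofs.

## 2 Notations and main theorem

We use the maximum norm $|\cdot|$ on $\mathbb R^d$ and write $\mathbb B(z,r)$ for the closed cube with center $z$ and radius $r$. Coordinates are indicated by superscripts. The space of càdlàg functions on $[0,T]$ is $\mathsf D$.

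For a function $y$ on $I\subset\mathbb R$ and an integer $k\ge0$, let $N_k(y;I)$ be the supremum of the numbers $N$ for which there are points
$$s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N\quad\text{in }I\quad\text{with}\quad|y(t_i)-y(s_i)|>2^{-k}.$$
Each pair $(s_i,t_i)$ is called a $2^{-k}$-*oscillation*. We omit $I$ when it is the whole domain. If all $N_k(y)$ are finite, then $y$ has one-sided limits, by Cauchy's criterion. If $I$ is partitioned into consecutive pieces $I_1,\dots,I_q$, then
$$\sum_iN_k(y;I_i)\le N_k(y;I)\le q-1+\sum_iN_k(y;I_i).\tag{2}$$

A *gauge* is a sequence $n=(n_k)_{k\ge0}$ with $n_0\ge1$ such that, for some $0<a\le b$,
$$2^a\le n_{k+1}/n_k\le2^b\qquad\text{for all }k.\tag{3}$$
The main example is $n_k=2^{pk}$. If $n$ is a gauge, so is $n_k\log(k+3)$. We set
$$\mathsf D_n:=\{y\in\mathsf D\mid\sup_kN_k(y)/n_k<\infty\}.$$
This is a linear space, since $N_k(y+v)\le N_{k+1}(y)+N_{k+1}(v)$.

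**Definition 1.** A *non-anticipative rule* on a class of mappings assigns to each member $\Gamma$ a càdlàg selection $R\Gamma$ so that, for every $t\in(0,T]$,
$$\Gamma=\tilde\Gamma\text{ on }[0,t)\quad\Longrightarrow\quad R\Gamma=R\tilde\Gamma\text{ on }[0,t).$$

This is the pathwise counterpart of adaptedness to a right-continuous filtration. No measurability in $\Gamma$ is required.

Let $\mathcal G_n$ be the class of all closed convex-valued mappings that have a selection in $\mathsf D_n$. Let $\mathcal S_n$ be the subclass of those with the following properties.

- The values are compact segments, and $\Gamma$ is càdlàg for the Hausdorff distance.
- The representation (1) holds with functions $y_\nu\in\mathsf D_n$.
- Assumption 1 of [13] holds: if $t\in(0,T]$ and a bounded open set $O$ meets $\Gamma_s$ for all $s<t$ close to $t$, then $\liminf_{s\uparrow t,\,s<t}(\Gamma_s\cap O)\ne\emptyset$.

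Members of $\mathcal S_n$ satisfy every hypothesis of the main theorem of [13]. They are also *right-osc*, meaning that $s_i\downarrow t$, $v_i\in\Gamma_{s_i}$ and $v_i\to v$ imply $v\in\Gamma_t$.

**Theorem 1.** *Let $d\ge2$ and let $n,m$ be gauges. The following are equivalent.*

*(i) For some $c>0$,*
$$\sum_{k\ge0}\exp(-c\,m_k/n_k)<\infty.\tag{4}$$

*(ii) There is a non-anticipative rule on $\mathcal G_n$ with values in $\mathsf D_m$.*

*(iii) There is a non-anticipative rule on $\mathcal S_n$ with values in $\mathsf D_m$.*

*Moreover, the quantity*
$$\limsup_{k\to\infty}\frac{N_k(R\Gamma)}{n_k\log k}\tag{5}$$
*is finite on all of $\mathcal G_n$ for a suitable non-anticipative rule $R$, whereas every non-anticipative rule on $\mathcal S_n$ makes it positive for some $\Gamma$.*

Clearly (ii) implies (iii). Section 3 proves that (iii) implies (i), together with the positivity of (5). Section 5 proves that (i) implies (ii). The finiteness of (5) is the case $m_k=n_k\log(k+3)$.

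## 3 Necessity of the series condition

We work in $\mathbb R^2$, embedded in $\mathbb R^d$ as a coordinate plane. The mapping will be a horizontal segment that is repeatedly tilted, with one pivot for each scale. A selection can keep its oscillations small at a given scale by staying near the corresponding pivot. Coin tosses reveal only gradually which pivot will be used for the longest time.

Fix a gauge $n$ and disjoint finite sets $S_1,S_2,\dots\subset\mathbb N$ with $|S_\nu|=2^{L_\nu}$ and $L_\nu\ge1$. Put
$$h_\nu:=L_1+\dots+L_\nu,\qquad J_\nu:=\{h_{\nu-1}+1,\dots,h_\nu\},\qquad\kappa_\nu:=\min S_\nu,$$
where $h_0=0$, and assume that
$$\kappa_\nu/h_\nu\to\infty.\tag{6}$$
For each $\nu$, fix a bijection $k\mapsto\sigma(k)$ from $S_\nu$ onto $\{-1,1\}^{J_\nu}$.

Let $\xi_1,\xi_2,\dots$ be independent fair signs. For $k\in S_\nu$, define the pivot
$$\alpha_k:=\sum_{i\le h_{\nu-1}}\xi_i4^{-i}+\sum_{i\in J_\nu}\sigma_i(k)4^{-i}.$$
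We say that $k\in S_\nu$ is *alive in round* $i$ if $i\in J_\nu$ and $\sigma_l(k)=\xi_l$ for all $l\in J_\nu$ with $l<i$. Consider the segments
$$\Sigma:=[-1,1]\times\{0\},\qquad\Sigma_{i,k}:=\{(u,4^i2^{-k}(u-\alpha_k))\mid u\in[-1,1]\}.$$

Choose times $0=\theta_0<\theta_1<\dots$ increasing to $T$. Round $i$ is the interval $[\theta_{i-1},\theta_i)$. For $i\in J_\nu$, divide it into $B_\nu:=\lfloor n_{\kappa_\nu}\rfloor$ equal *blocks*. Within each block, go through the alive indices $k$ in increasing order. For each of them, let $\Gamma$ take the pair of values $\Sigma,\Sigma_{i,k}$ exactly $\lceil n_k/B_\nu\rceil$ times. The values are taken on consecutive intervals of the form $[s,s')$ that divide the block equally. We call these intervals *steps*. Finally, set $\Gamma_T:=\Sigma$.

During round $i$, the mapping depends only on $\xi_1,\dots,\xi_{i-1}$. For $t$ in that round, let $\mathcal F_t$ be generated by these signs and the null sets. Let $\mathcal F_T$ be generated by all signs and the null sets. This filtration is right-continuous, and $\Gamma$ is adapted.

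**Lemma 2.** *Every path of $\Gamma$ belongs to $\mathcal S_n$.*

*Proof.* By (6), the slopes tend to zero. Hence $\Gamma$ is càdlàg and $\Gamma_s\to\Sigma$ as $s\uparrow T$. Assumption 1 of [13] holds at $t<T$, since $\Gamma$ is constant just before $t$. An open set $O$ that meets $\Gamma_s$ for all $s<T$ near $T$ must meet $\Sigma$, and every point of $O\cap\Sigma$ lies in $\liminf_{s\uparrow T}(\Gamma_s\cap O)$. Thus the assumption also holds at $T$.

Let $y(t)$ be the point of $\Gamma_t$ with first coordinate $\alpha:=\sum_i\xi_i4^{-i}$. This is a càdlàg selection. If $e(k)$ is the last round in which $k$ is alive, then
$$|\alpha-\alpha_k|\le2\sum_{l\ge e(k)}4^{-l}<4^{1-e(k)}.$$
On a step of round $i$ with value $\Sigma_{i,k}$, the second coordinate of $y$ therefore has modulus less than $4^{1+i-e(k)}2^{-k}$.

A $2^{-j}$-oscillation of $y$ has an endpoint where this modulus exceeds $2^{-j-1}$. The corresponding step satisfies $k+2(e(k)-i)\le j+2$. Each step contains endpoints of at most two oscillations in a nonoverlapping family. For given $i$ and $k$, there are at most $n_k+B_\nu\le2n_k$ such steps. By (3),
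$$N_j(y)\le4\sum_{k\le j+2}(j+3-k)\,n_k\le Cn_j.$$
Thus $y\in\mathsf D_n$.

Replacing $y$ by a constant on one step, or at $T$ alone, increases each $N_j$ by at most two. Letting the constant run through a countable dense subset of the corresponding value gives (1). ∎

**Proposition 3.** *For every gauge $m$ and every adapted selection $x$ of $\Gamma$, almost surely*
$$\limsup_{k\to\infty}\frac{N_k(x)}{m_k}\ge\frac18\liminf_{\nu\to\infty}\min_{k\in S_\nu}\frac{L_\nu n_k}{m_{k+2}}.$$

*Proof.* We only use the values of $x$ at left endpoints of steps, which we call samples. Fix $i\in J_\nu$ and put $\beta:=\sum_{l<i}\xi_l4^{-l}$. A block of round $i$ is *calm* if the first coordinates of its samples differ by at most $4^{-i-1}$. Give a calm block the type $+1$ if $x^1\le\beta$ at its first sample, and the type $-1$ otherwise. Let $\zeta_i$ be the more frequent type, with $\zeta_i=1$ in case of a tie.

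Suppose that $k$ is alive in round $i$ and $\sigma_i(k)=\zeta_i$. Then $\zeta_i(\alpha_k-\beta)\ge\frac23\,4^{-i}$. All samples in a calm block of type $\zeta_i$ therefore satisfy
$$|x^1-\alpha_k|\ge(\tfrac23-\tfrac14)4^{-i}>4^{-i-1}.$$
In such a block, each pair $\Sigma,\Sigma_{i,k}$ forces the second coordinate to change by more than $2^{-k-2}$. If at least half of the blocks are calm, at least a quarter are calm of type $\zeta_i$, so that
$$N_{k+2}(x;[\theta_{i-1},\theta_i))\ge n_k/4.\tag{7}$$
If fewer than half of the blocks are calm, the first coordinate gives
$$N_{2h_\nu+2}(x)\ge B_\nu/2\ge n_{\kappa_\nu}/4.\tag{8}$$

By adaptedness, $\zeta_i$ is almost surely a function of $\xi_1,\dots,\xi_{i-1}$. Hence the products $\xi_i\zeta_i$ are independent fair signs. The events
$$\{\xi_i=\zeta_i\text{ for at least half of the }i\in J_\nu\}$$
are independent and have probability at least $1/2$. Almost surely, infinitely many of them occur.

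For such a $\nu$, take the $k\in S_\nu$ with $\sigma(k)=(\xi_i)_{i\in J_\nu}$. It is alive in every round of $J_\nu$. Either (8) holds, or summing (7) gives $N_{k+2}(x)\ge L_\nu n_k/8$. Since $n_{\kappa_\nu}/m_{2h_\nu+2}\to\infty$ by (3) and (6), the claim follows. ∎

**Corollary 4.** *For $S_\nu=\{2^\nu,\dots,2^{\nu+1}-1\}$, every adapted selection $x$ of $\Gamma$ satisfies*
$$\limsup_{k\to\infty}\frac{N_k(x)}{n_k\log k}\ge\frac{4^{-b}}{8\log2}\qquad\text{almost surely.}$$

*Proof.* Here $L_\nu=\nu$ and (6) holds. Apply Proposition 3 with $m_k=n_k\log(k+3)$. ∎

*Proof of the lower bounds in Theorem 1.* Let $R$ be a non-anticipative rule on $\mathcal S_n$. During round $i$, the values of $R\Gamma$ depend only on $\xi_1,\dots,\xi_{i-1}$. Thus $R\Gamma$ is adapted on $[0,T)$, which is all that the proof of Proposition 3 uses. Corollary 4 now gives the positivity of (5).

Suppose that (i) fails, and fix $\nu$. There are arbitrarily large integers $L$ with
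$$\#\{k\mid m_k/n_k\le L/\nu\}\ge3^L.$$
Otherwise, grouping the terms of (4) according to $\lceil\nu m_k/n_k\rceil$ would prove convergence for $c=2\nu$, because $3<e^2$.

We can therefore choose $L_\nu$ and $S_\nu$ recursively so that $m_k/n_k\le L_\nu/\nu$ on $S_\nu$, and so that $\min S_\nu$ exceeds both $\nu h_\nu$ and all indices used earlier. Indeed, the last requirement excludes only $O(L)$ of the $3^L$ candidates. Then (6) holds, and the right side in Proposition 3 is infinite. Almost surely $R\Gamma\notin\mathsf D_m$, so (iii) fails. ∎

## 4 Chasing with increasing weights

In this section time is discrete, and intervals consist of integers. Fix $0<a\le b$. A *weight* is a function $w:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies
$$\lambda^aw(r)\le w(\lambda r)\le\lambda^bw(r)\qquad(\lambda\ge1).\tag{9}$$
At each time $t=1,2,\dots$ we receive a nonempty compact convex set $K_t$ and a weight $w_t$, where $w_1\le w_2\le\cdots$.

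A *marked selection* on $[s,t]$ consists of points $y_u\in K_u$ for $u\in[s,t]$ and marks $\eta_u\ge0$ for $u\in(s,t]$, such that
$$|y_{u'}-y_u|\le\max_{u<l\le u'}\eta_l\qquad(s\le u<u'\le t).\tag{10}$$
Its cost is
$$\operatorname{cost}(y):=\sum_{s<u\le t}w_u(\eta_u).$$
An algorithm is *online* if its output at time $t$ depends only on the input up to time $t$.

**Proposition 5.** *For each $d\ge0$ there is a constant $A_d$, depending only on $d,a,b$, with the following property. For inputs contained in a given cube $\mathbb B(z_0,r_0)\subset\mathbb R^d$, some online algorithm produces a marked selection $x$ such that, on every interval $[1,\bar t]$,*
$$\operatorname{cost}(x)\le A_d\big(\operatorname{cost}(y)+w_{\bar t}(r_0)\big)$$
*for all marked selections $y$ on that interval.*

The proof is by induction on $d$. For $d=0$, all marks can be zero. Assume the result in dimension $d-1$, and put $r_j:=2^{-j}r_0$ and $\Lambda:=2\cdot8^b$.

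The algorithm keeps a stack of centers $z_0,\dots,z_j$ and works in *phases*. The *level* of a phase is the index $j$ of the top center. The first phase has level $0$ and begins at time $1$. Consider a phase of level $j$ beginning at time $s$, and write $z=z_j$, $r=r_j$ and $Q_j=\mathbb B(z,2r)$.

The phase performs, in a fixed order, one *run* for each of the $37d$ hyperplanes
$$H=\{v\mid v^i=z^i+lr/16\},\qquad1\le i\le d,\quad l\in\{-18,\dots,18\}.$$
Suppose that the run for $H$ begins at time $s'$. At each time $u\ge s'$, it tests whether the sets $K_{s'}\cap Q_j\cap H,\dots,K_u\cap Q_j\cap H$ have a marked selection of cost at most $\Lambda w_s(r)$. If they do, $x_u$ is supplied by the $(d-1)$-dimensional algorithm for these sets in the cube $Q_j\cap H$. If they do not, the run *fails*, and the next run begins at the same time $u$.

The phase ends at the time $t$ when its last run fails. Call a marked selection of $K_s,\dots,K_t$ *cheap* if its cost is at most $w_s(r/32)$. There are three outcomes.

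- **Descent.** Some cheap $v$ has $v_t\in\mathbb B(z,r)$. Choose one, set $x_t:=z_{j+1}:=v_t$, and begin a phase of level $j+1$ at time $t+1$.
- **Ascent.** There is no such $v$, and $j\ge1$. Remove $z_j$ and begin a phase of level $j-1$ at time $t$.
- **Restart.** There is no such $v$, and $j=0$. Begin a new phase of level $0$ at time $t$.

A phase of level $0$ that begins and ends at the same time is a descent, since a one-point selection has cost zero. Hence each $x_t$ is defined after finitely many operations. Note also that $Q_{j+1}\subset Q_j$ along the stack.

**Lemma 6.** *If a phase of level $j$ on $[s,t]$ ends in a descent, then every cheap $y$ satisfies $|y_t-z_{j+1}|\le r_j/4$.*

*Proof.* Let $v$ be the cheap selection chosen in the descent. All marks of $y$ and $v$ are at most $r/32$, so both paths have diameter at most $r/32$.

Suppose that $\Delta:=|y_t-v_t|>r/4$. By symmetry, assume $y^i_t-v^i_t=\Delta$. One of the hyperplanes is $H=\{v'\mid (v')^i=h\}$ with $r/16\le h-v_t^i\le r/8$. Put $g_u:=y_u-v_u$. Since $|g_u-g_t|\le r/16$, we have throughout $[s,t]$
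$$0<h-v^i_u\le5r/32,\qquad g^i_u>6r/32,\qquad|g_u|\le2g_u^i.$$
With $e_u:=g_u/g^i_u$, the point
$$\tilde y_u:=v_u+(h-v^i_u)e_u$$
lies on $H$ between $v_u$ and $y_u$. Its distance from $z$ is at most $r+11r/32$. Thus $\tilde y_u\in K_u\cap Q_j\cap H$.

If $|y_u-y_{u'}|\le\mu$ and $|v_u-v_{u'}|\le\mu$, then
$$|e_u-e_{u'}|\le\frac{(1+|e_{u'}|)\,|g_u-g_{u'}|}{g^i_u}\le\frac{32\mu}{r},\qquad|\tilde y_u-\tilde y_{u'}|\le\mu+2\mu+5\mu.$$
We may therefore mark $\tilde y$ by eight times the larger of the marks of $y$ and $v$. Its cost is then at most $2\cdot8^bw_s(r/32)\le\Lambda w_s(r)$. So the run for $H$ could not have failed, a contradiction. ∎

*Proof of Proposition 5.* Below, $C$ denotes constants depending only on $d,a,b$.

*The marks.* An *event* is the beginning of a phase or the failure of a run. Its level is the level of its phase. If events occur at time $t\ge2$, give $x$ the mark $\delta_t:=4r_j$, where $j$ is their least level. Otherwise $x_{t-1}$ and $x_t$ come from the same run, and $\delta_t$ is the mark supplied by the lower-dimensional algorithm.

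If $(u,u']$ contains no event, (10) holds by induction. Otherwise, let $j$ be the least level of an event in $(u,u']$. The first of these events has the level of the top center just after $x_u$ was chosen, so $z_j$ was on the stack at that moment. It stays there until $x_{u'}$ is chosen, since its removal would create an event of level $j-1$. Both points thus lie in $Q_j$, which has diameter $4r_j$. This proves (10).

*The cost of a phase.* Stop the algorithm once $x_{\bar t}$ is chosen. Consider a phase of level $j$ on $[s,t]$, with $t=\bar t$ if it is unfinished. Its events cost at most $(37d+1)w_t(4r_j)$. Apply the induction hypothesis to each run at its last successful test. The marks supplied by that run cost at most $A_{d-1}(\Lambda w_s(r_j)+w_t(2r_j))$. Altogether, the phase contributes at most $Cw_t(r_j)$.

*Grouping the phases.* Pair each ascent of level $j+1$ with the descent of level $j$ that created its center, and call the pair a *loop of level* $j$. Regard each restart as a loop of level $0$ on its own. At each level, at most one phase belongs to no loop.

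Write $s$ and $t'$ for the times at which a loop begins and ends. For loops of the same level $j$, the intervals $(s,t']$ are disjoint. The differences $w_{t'}(r_j)-w_s(r_j)$ therefore sum to at most $w_{\bar t}(r_j)$. By (9), $\sum_jw_{\bar t}(r_j)\le Cw_{\bar t}(r_0)$. Consequently,
$$\operatorname{cost}(x)\le C\sum_{\text{loops}}w_s(r_j)+Cw_{\bar t}(r_0).\tag{11}$$

*Comparison with $y$.* First consider the loops containing a phase on which $y$ is not cheap. These include all restarts, because $y$ stays in $\mathbb B(z_0,r_0)$. The cost of $y$ on that phase exceeds $w_s(r_j/64)\ge64^{-b}w_s(r_j)$. Different phases use disjoint sets of marks, so these loops contribute at most $64^b\operatorname{cost}(y)$ to the sum in (11).

In any other loop, let $t$ be the time of the descent. Lemma 6 gives $|y_t-z_{j+1}|\le r_j/4$. Since $y$ is cheap on the phase of the ascent, $|y_{t'}-z_{j+1}|>r_j/2$. By (10), some $u\in(t,t']$ has a mark $\eta_u>r_j/4$. Assign the loop to this $u$. Each $u$ receives at most one loop of each level, and their total contribution is at most
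$$\sum_{j:\,r_j<4\eta_u}w_u(r_j)\le Cw_u(\eta_u).$$
Summing over $u$ shows that the sum in (11) is at most $C\operatorname{cost}(y)$. ∎

## 5 Sufficiency of the series condition

Throughout this section, $n$ and $m$ are gauges satisfying (4). In particular, $n_k/m_k\to0$. We first treat discrete time, raising the weight of a scale whenever the algorithm spends an oscillation there.

**Lemma 7.** *For every integer $M\ge1$ there are a constant $C_M$ and an online algorithm for nonempty compact convex sets $K_t\subset\mathbb B(0,M)$ with the following property. If $K_1,\dots,K_{\bar t}$ have a selection $y$ with $N_k(y)\le Mn_k$ for all $k$, then the output satisfies $N_k(x;[1,\bar t])\le C_Mm_k$ for all $k$.*

*Proof.* Increase $c$ so that the sum in (4) is at most $1/2$. Let $a,b$ be the exponents of $n$ in (3), and let $\phi(r):=\min(r^{a/2},r^{2b})$. A number $\gamma\in(0,1]$ will be chosen below.

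We run the algorithm of Proposition 5 with exponents $a/2$ and $2b$, computing the weights from its earlier marks $\delta_u$. Put
$$\ell_t(k):=\#\{2\le u\le t\mid\delta_u>2^{-k}\},\qquad q_t(k):=\exp\frac{\gamma\ell_t(k)-cm_k}{n_k},$$
$$\Phi_t:=\sum_kq_t(k),\qquad w_t(r):=\sum_k\frac{q_{t-1}(k)}{n_k}\,\phi(2^kr).$$
We have $\Phi_0=\Phi_1\le1/2$ and $\Phi_t\le e^t$. Since $n_k\ge2^{ak}$, also $w_t(r)\le r^{a/2}\Phi_{t-1}$. Thus the $w_t$ are finite and form a nondecreasing sequence of weights. The inequality $e^{\gamma/n_k}-1\le2\gamma/n_k$ gives $\Phi_t-\Phi_{t-1}\le2\gamma w_t(\delta_t)$, whence
$$\Phi_{\bar t}\le\tfrac12+2\gamma\operatorname{cost}(x).\tag{12}$$

Next we mark $y$. For $i\ge0$, start at time $1$ and repeatedly stop at the first time when $y$ is more than $2^{-i}$ away from its value at the preceding stop. Let $U_i$ be the set of stops after time $1$. Then $|U_i|\le Mn_i$, and $|y_{u'}-y_u|\le2^{1-i}$ whenever $(u,u']$ misses $U_i$.

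Set $\eta_u:=4M2^{-i}$ for the least $i$ with $u\in U_i$, and $\eta_u:=0$ if there is none. To check (10), take the least $i$ for which $U_i$ meets $(u,u']$. Then $|y_{u'}-y_u|$ is at most $2M$ if $i=0$, and at most $2^{2-i}$ if $i\ge1$. If there is no such $i$, it is zero.

By (3), $(n_i/n_k)\phi(2^{k-i})\le2^{-a|i-k|/2}$. Hence
$$\operatorname{cost}(y)\le\sum_iMn_i\,w_{\bar t}(4M2^{-i})\le M(4M)^{2b}\sum_kq_{\bar t}(k)\sum_i2^{-a|i-k|/2}.$$
Proposition 5 now gives $\operatorname{cost}(x)\le C\Phi_{\bar t}$, where $C\ge1$ depends only on $d,a,b,M$.

Choose $\gamma=1/(4C)$. By (12), $\Phi_{\bar t}\le1$, so $\gamma\ell_{\bar t}(k)\le cm_k$ for every $k$. Finally, $N_k(x;[1,\bar t])\le\ell_{\bar t}(k)$ by (10). ∎

We return to continuous time.

**Lemma 8.** *One can assign to each $\Gamma\in\mathcal G_n$ a selection $x^\Gamma$, not necessarily right-continuous, such that $\sup_kN_k(x^\Gamma)/m_k<\infty$ and $x^\Gamma(t)$ depends only on the restriction of $\Gamma$ to $[0,t]$.*

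*Proof.* Let $F\subset[0,T]$ be finite. For $t\in F$, let $M_t$ be the least positive integer $M$ such that $\Gamma$ has a selection $v$ on $F\cap[0,t]$ with $|v|\le M$ and $N_k(v)\le Mn_k$ for all $k$. Then $M_t$ is nondecreasing in $t$. Since $\Gamma\in\mathcal G_n$, it is bounded independently of $t$ and $F$.

On each set $\{t\in F\mid M_t=M\}$, run the algorithm of Lemma 7 afresh on the sets $\Gamma_t\cap\mathbb B(0,M)$. By (2), the resulting selection $x_F$ satisfies
$$|x_F|\le C(\Gamma),\qquad N_k(x_F;F)\le C(\Gamma)\,m_k,\tag{13}$$
with a constant independent of $F$. The value $x_F(t)$ uses $\Gamma$ only on $[0,t]$.

Fix an ultrafilter on the collection of finite subsets of $[0,T]$ that contains $\{F\mid t\in F\}$ for every $t$. Let $x^\Gamma(t)$ be the limit of $x_F(t)$ along it. The limit lies in the closed set $\Gamma_t$. Any finite family of $2^{-k}$-oscillations of $x^\Gamma$ is also such a family for some $x_F$, since the defining inequalities are strict. Thus (13) passes to $x^\Gamma$. ∎

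**Remark 1.** On right-osc mappings, we already obtain a non-anticipative rule by setting $R\Gamma(t):=x^\Gamma(t+)$ for $t<T$ and $R\Gamma(T):=x^\Gamma(T)$. Passing to right limits does not increase $N_k$.

For a general mapping, right limits need not lie in $\Gamma_t$. We then repair the selection just after each discontinuity. The local pieces are chosen by a well-ordering, in the spirit of [9].

**Proposition 9.** *There is a non-anticipative rule on $\mathcal G_n$ with values in $\mathsf D_m$.*

*Proof.* Let $V_t$ be the convex set of those $v\in\mathsf D_n$ that select $\Gamma$ on $[t,t+\delta)\cap[0,T]$ for some $\delta>0$. Define
$$\Gamma'_t:=\operatorname{cl}\{v(t)\mid v\in V_t\}\subset\Gamma_t.$$
Then $\Gamma'\in\mathcal G_n$. Let $x:=x^{\Gamma'}$ be given by Lemma 8. Let $E$ be the set of $t<T$ at which $\Delta_t:=|x(t+)-x(t)|$ is positive. At most $N_k(x)$ points have $\Delta_t>2^{-k}$. If $b$ is an upper exponent of $m$ in (3), it follows that $\sum_{t\in E}\Delta_t^{b+1}<\infty$.

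Fix a well-ordering of $\mathsf D_n$. For $t\in E$, let $v_t$ be the first function in $V_t$ with $|v_t(t)-x(t)|<\Delta_t$. Let $I_t$ be the largest interval $[t,\tau)\subset[0,T]$ on which $v_t$ selects $\Gamma$ and
$$|v_t-x|\le3\Delta_t,\qquad N_k(v_t;[t,\tau))\le\Delta_t^{b+1}m_k\quad\text{for all }k.$$
This interval is nonempty. The first inequality holds near $t$ because $|v_t(t)-x(t+)|<2\Delta_t$. The second holds for all large $k$ because $n_k/m_k\to0$. For the remaining $k$, its left side vanishes when $\tau$ is close to $t$.

Order $E$ by decreasing $\Delta_t$, breaking ties by increasing $t$. Every element has finitely many predecessors. Put $z(s):=v_t(s)$ for the first $t$ with $s\in I_t$, and $z(s):=x(s)$ if there is none. Then $z$ is a selection of $\Gamma$.

To check right-continuity at $s<T$, note that an interval $I_t$ that misses $s$ also misses a right neighborhood of $s$. If $s$ lies in some interval, then $z$ equals a single $v_t$ on a right neighborhood of $s$. Otherwise $s\notin E$, so $x$ is right-continuous at $s$. For each $\epsilon>0$, the finitely many intervals with $\Delta_t>\epsilon$ then miss a right neighborhood of $s$, and there $|z-x|\le3\epsilon$. In both cases $z$ is right-continuous at $s$.

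Fix $k$. The intervals with $\Delta_t>2^{-k-4}$ cut $[0,T]$ into at most $2N_{k+4}(x)+1$ pieces. On a piece contained in one of these intervals, $z$ equals a single $v_t$, and the piece lies in $I_t$. On the other pieces, $|z-x|<2^{-k-2}$. By (2),
$$N_k(z)\le2N_{k+4}(x)+N_{k+1}(x)+m_k\sum_{t\in E}\Delta_t^{b+1}.$$
Thus $z\in\mathsf D_m$.

Finally, the restriction of $\Gamma$ to $[0,u)$ determines $V_t$, $\Gamma'_t$, $x(t)$ and $\Delta_t$ for all $t<u$. It therefore determines $v_t$ and $I_t\cap[0,u)$ for $t\in E\cap[0,u)$, and hence $z$ on $[0,u)$. So $R\Gamma:=z$ is non-anticipative. ∎

This completes the proof of Theorem 1.

## 6 Examples

**Example 1.** If $m_k/n_k$ is nondecreasing, condition (i) is equivalent to $\liminf_km_k/(n_k\log k)>0$, because a nonincreasing summable sequence is $O(1/k)$. For $d\ge2$, $n_k=2^{pk}$ and $m_k=2^{pk}(\log(k+3))^q$ with $q\ge0$, a rule therefore exists exactly when $q\ge1$.

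**Example 2.** For $p>0$, put $W_p(y):=\sup_k2^{-pk}N_k(y)$. No online algorithm for finite sequences of segments in the plane guarantees
$$W_p(x)\le C\,(1+W_p(y))\qquad\text{for all selections }y.$$
Such an algorithm could supply the selections $x_F$ in the proof of Lemma 8. Remark 1 would then give a rule on $\mathcal S_n$ with values in $\mathsf D_n$ for $n_k=2^{pk}$, contradicting Theorem 1. Thus the competitive bounds of [1, 5, 8, 14] have no analogue for $W_p$.

The restriction $d\ge2$ in Theorem 1 cannot be removed.

**Proposition 10.** *Let $d=1$ and let $n$ be a gauge. On the right-osc members of $\mathcal G_n$, there is a non-anticipative rule with values in $\mathsf D_n$.*

*Proof.* In Section 4, the hyperplanes are now points. A run fails exactly when its point is missing from $K_u$. Redefine a cheap selection as one of diameter at most $r/32$. Lemma 6 remains valid, since $\tilde y$ is constant. A marked selection that is not cheap has a mark above $r/32$, and so it still costs more than $w_s(r/32)$. Hence Proposition 5 holds for an algorithm that does not depend on the weights.

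For each $k$, apply that proposition with the fixed weight $w(r)=\phi(2^kr)/n_k$ and the marks of $y$ from Lemma 7. The estimates there bound $\operatorname{cost}(y)+w(M)$ independently of $k$. Since $N_k(x)/n_k\le\operatorname{cost}(x)$, the conclusion of Lemma 7 holds with $m=n$. The proof of Lemma 8 and Remark 1 now give the rule. ∎

## 7 An application to adapted processes

Let $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfy the usual conditions. A random closed-valued mapping $\Gamma$ is *adapted* if each $\Gamma_t$ is $\mathcal F_t$-measurable.

**Theorem 11.** *Let $p>1$ and $n_k=2^{pk}$. Suppose that $\Gamma$ is adapted and that its paths are right-osc members of $\mathcal G_n$. Then $\Gamma$ has an adapted càdlàg selection $x$ with*
$$\limsup_{k\to\infty}\frac{N_k(x)}{2^{pk}\log k}<\infty\qquad\text{almost surely.}$$
*For $d\ge2$, there is a stochastic basis carrying such a mapping, with paths in $\mathcal S_n$, for which this upper limit is almost surely positive for every adapted selection.*

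*Proof.* The second assertion follows from Lemma 2 and Corollary 4. For the first, let $m_k:=2^{pk}\log(k+3)$ and $F_l:=\{iT2^{-l}\mid0\le i\le2^l\}$. Let $x_l:=x_{F_l}$ be the selection from the proof of Lemma 8, extended by zero to $\mathbb T:=\bigcup_lF_l$.

We may take $x_l$ adapted. On a complete probability space, a product-measurable subset of $\Omega\times\mathbb R^q$ has a measurable projection onto $\Omega$ and a measurable section over that projection [6, Chapter III]. Each test made at time $t$, including those defining $M_t$, asks whether a system in finitely many real variables has a solution. By induction over the operations, the system consists of countably many $\mathcal F_t\otimes\mathcal B(\mathbb R^q)$-measurable conditions. Its outcome is therefore $\mathcal F_t$-measurable, and the point in each descent can be chosen measurably. The bounds (13) hold for all such choices.

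By (13), the random variable $Z:=\sup_{l,t}|x_l(t)|$ is finite. Let $\mu$ be a probability measure charging every point of $\mathbb T$. The sequence $x_l/(1+Z)$ is bounded in $L^2(P\otimes\mu)$. By weak compactness and Mazur's lemma, there are convex combinations of $x_l,x_{l+1},\dots$, with deterministic coefficients, that converge almost surely at every point of $\mathbb T$ as $l\to\infty$. Their limit $\bar x$ is adapted on $\mathbb T$.

Fix $s_1<t_1\le\dots\le s_N<t_N$ in $\mathbb T$. For large $l$, these points lie in $F_l$. Sorting the increments by size and using (13), we obtain
$$\sum_i\big(|x_l(t_i)-x_l(s_i)|-2^{-k-1}\big)^+\le2ZN_0(x_l;F_l)+\sum_{j=1}^{k+1}2^{1-j}N_j(x_l;F_l)\le C(\omega)2^{-k}m_k.$$
The last step uses $p>1$. The left side is a continuous convex function of finitely many values of $x_l$, so the bound also holds for $\bar x$. It follows that $N_k(\bar x;\mathbb T)\le2C(\omega)m_k$.

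For $t<T$, let $x(t)$ be the right limit of $\bar x$ along $\mathbb T$, and put $x(T):=\bar x(T)$. Then $x$ is càdlàg and obeys the same bound. It is adapted because the filtration is right-continuous, and it selects $\Gamma$ because the paths are right-osc. ∎

## References

[1] C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing convex bodies with linear competitive ratio. arXiv:1905.11877, 2019.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44:486–504, 1997.

[3] Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18:221–237, 1995.

[4] S. A. Belov and V. V. Chistyakov. A selection principle for mappings of bounded variation. *J. Math. Anal. Appl.*, 249:351–366, 2000.

[5] S. Bubeck, Y. T. Lee, Y. Li and M. Sellke. Competitively chasing convex bodies. arXiv:1811.00887, 2018.

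[6] C. Castaing and M. Valadier. *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics 580, Springer, 1977.

[7] N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

[8] J. Friedman and N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 9:293–321, 1993.

[9] C. S. Hardin and A. D. Taylor. A peculiar connection between the axiom of choice and predicting the future. *Amer. Math. Monthly*, 115:91–96, 2008.

[10] E. Michael. Continuous selections. I. *Ann. of Math.*, 63:361–382, 1956.

[11] M. Mirek, E. M. Stein and P. Zorin-Kranich. Jump inequalities via real interpolation. arXiv:1808.04592, 2018.

[12] A.-P. Perkkiö and E. Treviño-Aguilar. Convex integral functionals of càdlàg processes. arXiv:1812.04086, 2018.

[13] A.-P. Perkkiö and E. Treviño-Aguilar. Michael selections and Castaing representations with càdlàg functions. arXiv:2204.04632, 2022.

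[14] M. Sellke. Chasing convex bodies optimally. arXiv:1905.11968, 2019.

[15] D. A. Serkov and A. G. Chentsov. On the construction of a nonanticipating selection of a multivalued mapping. *Trudy Inst. Mat. Mekh. UrO RAN*, 25(3):232–246, 2019.

[16] Yu. V. Tret'yachenko and V. V. Chistyakov. Selection principle for pointwise bounded sequences of functions. *Math. Notes*, 84:396–406, 2008.
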